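# Collective Moment Alignment: A Sharp Heterogeneity Threshold for Large Federations in a Linear Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how different the private models in Federated Learning (FL) can be before their latent spaces can no longer be aligned without public data. We assume frozen linear encoders of large latent dimension $d$, a fixed number $K$ of Gaussian classes with random means and covariances, and exact class conditional moments. Alignment means estimating the maps between latent spaces with squared correlation bounded away from zero, on average over pairs of clients.

When all pairs of encoders have essentially the same centered kernel alignment (CKA) $\kappa$, the threshold is exactly $\kappa=1/K$. Above it, polynomially many clients align in polynomial time, whatever their encoders. Below it, no number of clients can align encoders made of a common core and private parts. For these encoders, two clients alone fail whenever $\kappa<1/\sqrt K$. Yet for every $\kappa>1/K$, a number of clients independent of $d$ succeeds by exhaustive search. With $M$ such clients, the threshold is of order $\max\{1/K,1/\sqrt{KM}\}$.

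## 1 Introduction

Clients with different architectures cannot average their weights. Fed-CMA (Anonymous, 2022) and FedProto (Tan et al., 2022) let them exchange class conditional moments in a latent space instead. The Fed-CMA paper imposes **model privacy**, an **unrestricted model space** and **no public dataset**. Its generalization bound is useful when the latent spaces are aligned, but does not say when they can be. It closes by asking how much model heterogeneity FL can tolerate, and how the latent space affects the answer.

For an example, suppose that several factories monitor one type of machine through proprietary sensors and encoders. All have recorded the same $K$ operating conditions, but no machine was measured by two of them. One factory now observes a new fault. To warn the others it must translate the fault into their latent coordinates, and only the statistics of the $K$ shared conditions are available for learning the translation.

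We answer both questions in a linear Gaussian model with frozen encoders. The main finding is that *a federation can align models that no pair of its members can align*. Our contributions, listed in Table 1, are as follows.

(i) We show that the threshold for large federations is CKA $1/K$. A one-round, polynomial-time algorithm attains it for arbitrary linear encoders with essentially equal pairwise CKA.

(ii) For encoders with a common core, we show that a bounded number of clients suffices at every CKA above $1/K$.

(iii) For the same encoders, we determine the threshold for every number of clients up to an absolute constant.

| Encoders | Clients | CKA | Alignment |
|---|---|---|---|
| Core | $2$ | $\kappa<1/\sqrt K$ | impossible (Theorem 1) |
| Core | any number | $\kappa<1/K$ | impossible (Theorem 1) |
| Any $\kappa$-regular | $\mathrm{poly}(d)$ | $\kappa>1/K$ | polynomial time (Theorem 2) |
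| Core | $M_0(K,\kappa)$ | $\kappa>1/K$ | possible (Theorem 3) |
| Core | $M$ | $\kappa\gg 1/K+1/\sqrt{KM}$ | nearly exact up to sign (Theorem 4) |

Table 1: Results in the model of Section 2.

## 2 Model Heterogeneous Alignment Formulation

**Task.** Fix $K\ge2$. Draw independently $m_1,\dots,m_K\sim N(0,I_D/d)$ and centered symmetric Gaussian matrices $G_1,\dots,G_K\in\mathbb R^{D\times D}$ with $\mathbb E\,(G_k)_{ab}(G_k)_{ce}=(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})/d$. Class $k$ has law $N(\gamma m_k,I+\gamma G_k)$. The known scale $\gamma>0$ is small enough that the covariances are positive definite outside a negligible event.

**Clients.** Client $i\in[M]$ observes labeled latent vectors $W_ix$. Its encoder $W_i\in\mathbb R^{d\times D}$ has orthonormal rows, is independent of the task, and is accessible only through these observations. Unlimited local data reveal exactly
$$a^i_k=W_im_k,\qquad A^i_k=W_iG_kW_i^\top,\qquad k\in[K].$$
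Formally, a *protocol* is any randomized function of these moments, so $\gamma$ plays no further role.

**Heterogeneity.** For $x\sim N(0,I)$, the best predictor of $W_ix$ from $W_jx$ is the linear map $T_{ij}=W_iW_j^\top$. The linear CKA of the two encoders (Kornblith et al., 2019) is $\kappa_{ij}=\|T_{ij}\|_F^2/d$. A federation is *$\kappa$-regular* if $|\kappa_{ij}-\kappa|\le(\log d)^{-2}$ for all $i\ne j$. Protocols know $\kappa$.

The *core federation* is the $\kappa$-regular federation
$$W_i=\kappa^{1/4}R_iE_0+(1-\sqrt\kappa)^{1/2}E_i .$$
Here the rows of $E_0,\dots,E_M$ are jointly orthonormal, and the $R_i\in O(d)$ are independent, unknown and Haar distributed. Thus $T_{ij}=\sqrt\kappa R_iR_j^\top$. Put $s_k=E_0m_k$, $S_k=E_0G_kE_0^\top$ and $R\cdot S=(RS_kR^\top)_{k\le K}$. Comparing covariances gives
$$A^i=\sqrt\kappa\,R_i\cdot S+\sqrt{1-\kappa}\,Z^i,\qquad a^i_k=\kappa^{1/4}R_is_k+(1-\sqrt\kappa)^{1/2}z^i_k,\tag{1}$$
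where the $(z^i,Z^i)$ are independent copies of $(s,S)$.

**Objective.** A protocol outputs matrices $\widehat T_{ij}$. Its *score* is the average over $i\neq j$ of $\mathbb E\cos^2(\widehat T_{ij},T_{ij})$. The cosine uses the Frobenius inner product and is zero if $\widehat T_{ij}=0$.

The score measures transfer. For a new independent class with latent means $a^i,a^j$,
$$\min_{\alpha\in\mathbb R}\mathbb E\big[\|a^i-\alpha\widehat T_{ij}a^j\|^2\,\big|\,\widehat T_{ij},T_{ij}\big]=1-\kappa_{ij}\cos^2(\widehat T_{ij},T_{ij}).$$
An unlimited public dataset would reveal $T_{ij}$ and give $1-\kappa_{ij}$.

## 3 Threshold Results for Model Heterogeneous FL

We begin with what cannot be done. All proofs are in the appendices.

**Theorem 1** (Impossibility). *If $\delta>0$ and*
$$\frac{K\kappa^2(M-1)}{1+(M-2)\kappa}\le1-\delta,\tag{2}$$
*then every protocol has score at most $C(K,\delta)/d$ in the core federation. A protocol that uses only the means has score at most $(K+1)/d$ there, for every $\kappa$ and $M$.*

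The left side of (2) equals $K\kappa^2$ for two clients and never exceeds $K\kappa$. So in the window $1/K<\kappa<1/\sqrt K$, every pairwise estimate fails. The next theorem covers the whole window, and its encoders need not have a common core.

**Theorem 2** (Arbitrary Encoders). *Fix $\kappa\in(1/K,1]$ and let $\beta=C_0\log K/\log(K\kappa)$, where $C_0$ is an absolute constant. There is $c(K,\kappa)>0$ such that, for all large $d$, Algorithm 1 has score at least $c(K,\kappa)$ in every $\kappa$-regular federation with $M\ge d^\beta$ clients. Its running time is polynomial in $d$ and $M$.*

For the core federation, the number of clients need not grow with $d$.

**Theorem 3** (Bounded Federations). *Fix $\kappa\in(1/K,1]$. There are $M_0$ and $c>0$, depending only on $K$ and $\kappa$, and a protocol with score at least $c$ in the core federation for all $M\ge M_0$ and all large $d$.*

**Theorem 4** (Rate). *For an absolute constant $C$ and all $d,K,\kappa$ and $M\geq2$, some protocol has score at least $1-C/\sqrt{K\kappa}-C/\sqrt{K\kappa^2M}$ in the core federation.*

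The last two protocols use exhaustive search, and we do not claim that they are efficient. Let $\kappa_M$ be the infimum of those $\kappa$ at which the core federation of $M$ clients admits a score bounded away from zero as $d\to\infty$, with $\inf\emptyset=1$. Theorems 1, 3 and 4 give
$$\kappa_M\asymp\max\Big\{\frac1K,\frac1{\sqrt{KM}}\Big\},\qquad\lim_{M\to\infty}\kappa_M=\frac1K .$$

**Role of the federation and the latent space:** The required similarity falls like $1/\sqrt M$ until $M$ is about $K$, and then saturates. With $100$ classes, two core clients need CKA at least $0.1$, whereas a large federation needs only CKA above $0.01$.

A large latent space makes class means useless for translation, but does not move the threshold once covariances are used. It helps when it raises the CKA. Polynomially many independent, uniformly random encoders with a fixed ratio $d/D$ are $(d/D)$-regular with high probability, by concentration on $O(D)$. Theorem 2 applies to them as soon as $Kd>D$.

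**Comparison with existing alignment results:** Wu et al. (2026) align Gram matrices of class prototypes during training. Schnaus et al. (2026) observe that CKA tracks the success of unpaired alignment. Yin et al. (2026) obtain gains from collections of encoders, using paired inputs within each modality. Theory for two views includes tensor isomorphism (Chizewer et al., 2026) and Procrustes matching (Niu et al., 2026).

The matrix part of (1) is an orbit recovery problem (Bandeira et al., 2023), and its vector part is the generalized Procrustes problem (Pumir et al., 2019). Extra views are known to help in graph matching (Ameen and Hajek, 2025). The closest analogue of Theorem 3 is due to Romanov et al. (2021). They tie a transition in the sample complexity of alignment under cyclic shifts to the threshold for matching a known template. Above that threshold a known template identifies the shift exactly. Here it gives only partial information about a rotation with order $d^2$ parameters. To our knowledge, Theorems 2 and 3 are the first sharp thresholds for aligning many heterogeneous encoders.

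## 4 Collective Moment Alignment

Each client first manufactures many prototypes from its $K$ classes. For words $w$ over $[K]$, define
$$U^i_\emptyset=I,\qquad U^i_{wk}=U^i_wA^i_k-\mathbf 1[w\text{ ends in }k]\,U^i_{w^-},$$
where $w^-$ is $w$ without its last letter. These are noncommutative Chebyshev polynomials. Inner products between prototypes do not depend on a client's coordinates, so they can be averaged before any alignment is known.

---
**Algorithm 1** Collective Moment Alignment, with $n=\lceil9\log d/\log(K\kappa)\rceil$

**At Client $i$:**
1. For $u\in[K]^n$, compute $p^i_u=(U^i_{u_2\cdots u_n})^\top a^i_{u_1}$.
2. Draw an independent copy $(a',A')$ of $(a^i,A^i)$. Set $\tilde a=a^i+\sqrt{-1}\,a'$ and $\tilde A=A^i+\sqrt{-1}\,A'$.
3. Compute $\tilde p_u=\tilde A_{u_n}\cdots\tilde A_{u_2}\tilde a_{u_1}$ and $\Gamma^i_{uv}=\operatorname{Re}(\tilde p_u^\top\tilde p_v)$. Send $p^i$ and $\Gamma^i$.

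**At Server, for each pair $i\ne j$:**
1. Let $\Gamma$ be the average of $\Gamma^l$ over the *helpers* $l\notin\{i,j\}$.
2. Output $\widehat T_{ij}=\sum_{u,v}\Gamma_{uv}\,p^i_u(p^j_v)^\top$.

---

Step 2 is possible because the law of $(a^i,A^i)$ does not depend on $W_i$. Debiasing by imaginary noise goes back to Stefanski (1989). The use of equivariant polynomials of logarithmic degree follows Hopkins and Steurer (2017) and Kunisky et al. (2024).

The protocol of Theorem 3 instead searches over candidates for the core $S$. The difficulty is to validate a candidate without ground truth. Each helper aligns two noisy copies of its moments to the candidate and reports how well the answers agree. The copies share the helper's private noise, which inflates the agreement. We remove this effect by extrapolating to independent noise, with an error that does not depend on $d$. This borrows the add-noise-and-extrapolate idea of Cook and Stefanski (1994).

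## 5 Conclusion

In the linear Gaussian model, a large federation tolerates CKA down to $1/K$, while a pair can already fail below $1/\sqrt K$. The results assume frozen encoders and exact moments, and near the threshold they guarantee only a small constant score. Two questions remain: (i) Can a bounded federation beat $1/\sqrt K$ in polynomial time? (ii) Does Theorem 3 hold for all regular federations?

## A Additional Preliminaries

### A.1 Notation and standard facts

Let $\mathcal E$ be the space of $K$-tuples of symmetric $d\times d$ matrices, with inner product $\langle Y,Y'\rangle=\frac d2\sum_k\operatorname{tr}(Y_kY'_k)$ and norm $|\cdot|$. Each $A^i$ is standard Gaussian in $\mathcal E$, and $\dim\mathcal E\le Kd^2$. The action $R\cdot Y$ has character $K\chi$, where
$$\chi(R)=\tfrac12\big((\operatorname{tr}R)^2+\operatorname{tr}R^2\big)\ge-d/2 .$$

Let $\psi(R)=R\otimes R/d$, a unit vector in $(\mathbb R^{d\times d})^{\otimes2}$. The group acts isometrically on this space by left multiplication on both factors. Write $\psi(\nu)=\int\psi\,d\nu$ and
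$$\omega(R,R')=\langle\psi(R),\psi(R')\rangle=(\operatorname{tr}(R^\top R')/d)^2\ge0.$$
Integrals $dR$ are over Haar probability measure. We use the following facts.

**(F1)** If a set has standard Gaussian measure at least $1/2$, its $t$-neighborhood has measure at least $1-e^{-t^2/2}$. Also $\mathbb P(\|A^i_k\|>2+t)\le2e^{-dt^2/4}$ (Davidson and Szarek, 2001).

**(F2)** For standard Gaussian $\zeta$, we have $|\zeta^\top B\zeta-\operatorname{tr}B|\le C(\|B\|_F\sqrt t+\|B\|t)$ with probability at least $1-2e^{-t}$ (Rudelson and Vershynin, 2013).

**(F3)** Let $\pi$ be an orthogonal representation of $O(d)$, let $S,Z$ be independent standard Gaussians on it, and let $0\le\rho<1$. Let $L_R$ be the density of $(\rho\pi(R)S+\sqrt{1-\rho^2}Z,S)$ relative to the law $\mathbb P_0$ of two independent standard Gaussians. Mehler's expansion gives
$$\mathbb E_0[L_RL_{R'}]=\sum_{j\ge0}\rho^{2j}\chi_j(R^\top R')=\det(I-\rho^2\pi(R^\top R'))^{-1},$$
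where $\chi_j$ is the character on homogeneous polynomials of degree $j$.

**(F4)** Write $S_w$ for the product of the $S_k$ along a word $w$. Invariant polynomials in $(s,S)$ are generated by the $\operatorname{tr}S_w$ and $s_k^\top S_ws_l$. Equivariant matrix-valued polynomials are spanned over the invariants by the $S_w$ and $S_ws_ks_l^\top S_{w'}$ (Weyl, 1939; Procesi, 1976).

### A.2 Diagrams

Let $P_i=W_i^\top W_i$. A *path* of client $i$ with word $w$ of length $l\ge2$ is the scalar
$$(a^i_{w_1})^\top A^i_{w_2}\cdots A^i_{w_{l-1}}a^i_{w_l}=m_{w_1}^\top P_iG_{w_2}P_i\cdots G_{w_{l-1}}P_im_{w_l}.$$
Its Gaussian factors are *slots*, and the projections between them are *links*.

A *diagram* on a collection of paths pairs vector slots with vector slots and matrix slots with matrix slots. It also matches the indices of paired slots, in one of two ways for matrices. The links then close up into cycles, called *faces*. The *weight* of a diagram is $d^{-\#\text{pairs}}$ times the product, over faces, of the trace of the product of links along the face.

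By Wick's formula, the expectation of a product of paths is the total weight of the diagrams whose paired slots carry equal letters. The same holds for traces of words. We need two variants.

**(W1)** Adding an independent imaginary copy to all factors of a product removes exactly the diagrams with a pair inside that product. Indeed, the internal covariances cancel and all others are unchanged.

**(W2)** Let $\Psi^i_w=(a^i_{w_1})^\top U^i_{w_2\cdots w_{l-1}}a^i_{w_l}-\mathbf 1[l=2,\ w_1=w_2]$, and let $\Psi^i_\emptyset=1$. Replacing a path by $\Psi^i_w$ removes exactly the diagrams in which one of its links is a face by itself.

To see this, unfold the recursion for $U^i$. It expresses $\Psi^i_w$ as the signed sum of paths obtained by deleting disjoint adjacent pairs of slots of equal type and letter. A face of length one contributes $\operatorname{tr}(P_i)/d=1$, counting its pair, and performs exactly such a deletion. The claim is then inclusion–exclusion.

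Splitting this signed sum at a junction gives $U_{wk}U_{k'w'}=U_{wkk'w'}+\mathbf 1[k=k']U_wU_{w'}$. Iterating,
$$\langle p^i_u,p^i_v\rangle=\sum_{r=0}^n\mathbf 1[u,v\text{ agree in their last }r\text{ letters}]\;\Psi^i_{u_1\cdots u_{n-r}v_{n-r}\cdots v_1}.\tag{3}$$

## B Proof of Impossibility Result

*Proof of Theorem 1.* By symmetry it suffices to treat the pair $(1,2)$. Reveal $R_2,\dots,R_M$ and undo these rotations in (1). Let $(\bar s,\bar S)$ be the sums of the resulting moments, normalized to have the law of $(s,S)$. The deviations of those clients from their average are independent of $(\bar s,\bar S,a^1,A^1,R_1)$ and can be discarded.

Given $R_1=R$, the remaining data follow the model of (F3). The squared correlations for vectors and matrices are
$$\rho_1^2=\frac{(M-1)\kappa}{1+(M-2)\sqrt\kappa}\le\sqrt\kappa,\qquad\rho_2^2=\frac{(M-1)\kappa^2}{1+(M-2)\kappa}\ge\kappa^2 .$$
By (2), $K\rho_2^2\le1-\delta$, and hence $\rho_1^4\le\kappa\le2^{-1/2}$.

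Let $L_R$ be the joint density, and put $X=\widehat T_{12}R_2/\|\widehat T_{12}\|_F$. The squared cosine is $\langle X\otimes X,\psi(R_1)\rangle$. By Cauchy–Schwarz and (F3), its expectation is at most
$$\mathbb E_0\Big\|\int L_R\,\psi(R)\,dR\Big\|\le\frac1d\Big(\sum_{j,l}\rho_1^{2j}\rho_2^{2l}\int\chi_{j,l}(R)(\operatorname{tr}R)^2dR\Big)^{1/2},$$
where $\chi_{j,l}$ is the character on polynomials of bidegree $(j,l)$ in $(s,S)$.

The last integral is the dimension of the equivariant matrix-valued polynomials of that bidegree. By (F4), the sum is at most
$$\Big(\frac1\delta+\frac{K^2}{\delta^2}\Big)\prod_{l\ge1}(1-\rho_2^{2l})^{-K^l}\prod_{l\ge0}(1-\rho_1^4\rho_2^{2l})^{-K^{l+2}}\le C(K,\delta).$$
This is the word count behind the Hagedorn transition (Sundborg, 2000).

For protocols using only means, we may assume $d>K$. Reveal also every $s_k$ and $R_1s_k$. Then $R_1$ is a known partial isometry of rank $K$ plus a Haar isometry between the complements. Hence $\mathbb E\langle X,R_1\rangle^2\le K+1/(d-K)\le K+1$. Dividing by $d$ finishes the proof. □

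## C Proof for Arbitrary Encoders

Let $\lambda=K\kappa>1$, so that $\lambda^n\ge d^9$ and $n=O(\log d)$. Constants may depend on $K$ and $\kappa$. All bounds are uniform in $D$ and in the encoders.

### C.1 Preliminaries

Consider $q\le4$ paths of at most $2n$ slots each, where different paths involve different clients. We allow one link to be a product $P_iP_j$. Take a diagram with no face of length one.

Call a link *singular* if its face has length at least three. Let $b$ be the number of singular links, and let $e$ be the number of pairs joining different paths. Define the *excess* $g=\sum_{\text{faces}}(\text{length}-2)$, so that $b\le3g$. Cutting the singular links leaves $b+q$ *segments*.

**Lemma 1.** *The number $q+g$ is even. The diagram matches the segments in pairs, preserving or reversing the order of their slots, and*
$$|\text{weight}|\le2\kappa^{e-1-(b+q)/2}d^{-(q+g)/2}.\tag{4}$$
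*At most $(2b+8)^{b+4}$ diagrams have a given set of singular links. For fixed $g_0$, the sum of $\kappa^{-e}|\text{weight}|$ over diagrams with $g\ge g_0$ is at most $d^{-(q+g_0)/2+o(1)}$.*

*Proof.* With $E$ pairs and $F$ faces there are $2E-q$ links. So $g=2E-q-2F$, that is, $F-E=-(q+g)/2$.

A face of length two pairs the end slots of one link with those of another link. The pairing is therefore an automorphism of the union of the segments. It cannot map a segment to itself, because it would then fix a slot or a link. The diagram is determined by the partner and orientation of each segment, which gives the count.

Every face has trace at most $d$ in absolute value. Two matched segments of $l$ slots form $l-1$ faces of length two. So at least $e-1-(b+q)/2$ faces have trace $\kappa_{ij}d$ with $i\ne j$. Since $(1+\kappa^{-1}\log^{-2}d)^{4n}\le2$ for large $d$, (4) follows.

Finally $b\le 8n$, so at most $(24n)^{2b+4}$ diagrams have $b$ singular links. Summing (4) over $b\le3g$ and $g\ge g_0$ gives the last claim. □

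### C.2 Proof of Theorem 2

**First moment.** Fix the pair $(1,2)$ and a helper $j$. The real part in $\Gamma^j$ can be dropped, since the average over the imaginary noise is real. We need
$$\sum_{u,u'}\mathbb E\big[(p^1_u)^\top T_{12}\,p^2_{u'}\;\Gamma^j_{uu'}\big].$$
By (W1), all $2n$ slots of the helper's path are paired outside it. So only the top-degree terms of $p^1_u$ and $p^2_{u'}$ contribute. They form a path with middle link $P_1P_2$. Here $q=2$ and $e=2n$, and no face has length one.

Two diagrams have $g=0$. The order-preserving one allows all $K^{2n}$ choices of letters and has weight
$$d^{-2}(\kappa_{1j}\kappa_{2j})^{n-1}\operatorname{tr}(P_1P_2P_j).$$
The reversing one forces $u=u'$, so it allows only $K^n$ choices. By Lemma 1, it and the diagrams with $g\ge1$ contribute $o(\lambda^{2n}/d)$. The first moment is thus
$$\frac{\lambda^{2n}}{\kappa^2d}\Big(\frac{\operatorname{tr}(P_1P_2P_j)}d+o(1)\Big).$$

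Let $\bar P=\frac1M\sum_iP_i$. Then $\operatorname{tr}\bar P=d$ and $\operatorname{tr}\bar P^2=(\kappa+o(1))d$. Cauchy–Schwarz gives $\operatorname{tr}\bar P^3\ge(\kappa^2-o(1))d$. Averaging over distinct triples of clients,
$$\operatorname{avg}_{i\ne j}\mathbb E\langle\widehat T_{ij},T_{ij}\rangle\ge(1-o(1))\lambda^{2n}/d.\tag{5}$$

**Second moment.** The quantity $\mathbb E\|\widehat T_{12}\|_F^2$ is the average over helpers $j,j'$ of
$$\sum_{u,v,u',v'}\mathbb E\big[\langle p^1_u,p^1_v\rangle\langle p^2_{u'},p^2_{v'}\rangle\Gamma^j_{uu'}\Gamma^{j'}_{vv'}\big].\tag{6}$$
For $j=j'$, bound each vector and matrix by its norm. By (F1), (6) is then at most $(C'K)^{4n}$ for an absolute $C'$ and large $d$. These terms have total weight $1/(M-2)$, so they contribute at most $d^{-3}$ if $C_0$ is large.

Now let $j\ne j'$. Expand the two inner products by (3), with indices $r_1,r_2$. This leaves $q\in\{2,3,4\}$ paths. By (W1) and (W2), no face has length one.

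Regard the $4n$ letters of $u,v,u',v'$ as variables. A diagram and the indicators in (3) divide them into $N$ groups that must be equal, which leaves $K^N$ choices. Each group has a helper slot, and that slot is paired into another path. Hence $e\ge N$.

Call a letter *alone* if it forms a group by itself. Its helper slot is then paired with its own slot at client $1$ or $2$. Let $t$ be the number of letters that are not alone. Then $t\ge2r_1+2r_2$ and $N\le4n-t/2$, so
$$K^N\kappa^e\le\lambda^N\le\lambda^{4n-t/2}.\tag{7}$$

*Case 1: $t\ge n/2$.* This includes all terms with $q<4$. By (7) and Lemma 1, the total is at most $\lambda^{4n-n/4}d^{-1+o(1)}=o(\lambda^{4n}d^{-3})$.

*Case 2: $t<n/2$ and $g\ge3$.* Here $q=4$, and the total is at most $\lambda^{4n}d^{-7/2+o(1)}$.

*Case 3: $t<n/2$ and $g\le2$.* Each word has at least $n-t>n/2$ letters that are alone. So path $1$ is paired with both helpers and must contain a singular link. By parity $g=2$. Hence $b\le6$, and there are at most five matched pairs of segments.

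Call such a pair *straight for $u$* if it contains two letters of $u$ that are alone, and similarly for the other words. It then preserves position measured from the $u_1$ end. For large $n$ every word has a straight pair. Different words have different straight pairs, since they join different pairs of paths.

No word has two. Indeed, if $u$ had two, these five straight pairs would exhaust the segments. The two for $u$ would be adjacent in path $1$, and so also in path $j$. The two separating links would then form a face of length two, although they are singular.

The fifth pair, if present, therefore contains at most one letter that is alone. So each straight segment covers at least $n-t-1$ slots of its word. It follows that every singular link is within $t+2$ positions of an end or the middle of its path. Including the choice of $r_1,r_2\le t$, there are at most $C(t+2)^8$ such diagrams. By (4) and (7), their total is at most
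$$C\lambda^{4n}d^{-3}\sum_{t\ge0}(t+2)^8\lambda^{-t/2}=O(\lambda^{4n}d^{-3}).$$

**Conclusion.** Every pair satisfies $\mathbb E\|\widehat T_{ij}\|_F^2\le C\lambda^{4n}d^{-3}$, and $\|T_{ij}\|_F^2\le d$. By Cauchy–Schwarz and (5),
$$\text{score}\ge\frac{\big(\operatorname{avg}\mathbb E\langle\widehat T_{ij},T_{ij}\rangle\big)^2}{d\,\operatorname{avg}\mathbb E\|\widehat T_{ij}\|_F^2}\ge\frac{1-o(1)}C .$$
The running time is polynomial because $K^n=d^{O(1)}$. □

## D Proof for Bounded Federations

### D.1 Preliminaries

Fix $\kappa_0$ with $1/K<\kappa_0<\min\{\kappa,K^{-1/2}\}$. Put $\rho=\sqrt{\kappa_0}$ and $\sigma=\sqrt{1-\kappa_0}$. For $Y,S'\in\mathcal E$, define the probability measure
$$\mu_{Y,S'}(dR)\propto\exp\big(\rho\sigma^{-2}\langle Y,R\cdot S'\rangle\big)\,dR.$$
This is the posterior of the rotation if the core is $S'$. Constants depend only on $K$ and $\kappa$.

**Lemma 2.** *Let $Y=\rho S+\sigma Z$, with $S,Z$ independent standard Gaussians in $\mathcal E$. There are $\varepsilon,h>0$ such that $\mu_{Y,S}\{R:\omega(I,R)\le\varepsilon\}\le e^{-2hd^2}$ with probability $1-o(1)$.*

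*Proof.* With $L_R$ as in (F3), this mass equals $L^{\rm far}/L$, where $L=\int L_R\,dR$ and $L^{\rm far}=\int_{\omega(I,R)\le\varepsilon}L_R\,dR$.

*The denominator.* For $w\in[K]^\ell$, let $Y_{[w]}=\mathbb E[(Y+\sqrt{-1}\,Y')_w\mid Y]$, with $Y'$ an independent standard Gaussian. Define $S_{[w]}$ likewise, and set
$$\tau_R=\frac1d\sum_w\operatorname{tr}\big(Y_{[w]}^\top RS_{[w]}R^\top\big),\qquad\tau=\max_R\tau_R .$$
On the set $\mathcal O$ where all $\|Y_k\|,\|S_k\|\le3$, these functions are $C_\ell/d$-Lipschitz for the norm $|\cdot|$.

All diagrams for $\mathbb E\tau_I$ have nonnegative weight, and the one pairing equal positions contributes $(K\rho)^\ell$. The Gaussian Poincaré inequality gives $\operatorname{Var}\tau_I=O(d^{-2})$. So $\tau\ge(K\rho)^\ell/2$ with probability $1-o(1)$.

Under $\mathbb P_0$ we use $\tau\le\|H\|$, where $H=\sum_wY_{[w]}\otimes S_{[w]}$. We adapt the moment comparison of Haagerup and Thorbjørnsen, as presented by Pisier (2012). Consider a trace of $2p$ blocks of $\ell$ matrices. Let $\Theta$ be the total weight of its diagrams with no pair inside a block. Each such diagram has positive weight and allows $K^{p\ell}$ choices of letters. Therefore, by (W1) and the independence of $Y$ and $S$,
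$$\mathbb E_0\operatorname{tr}(HH^\top)^p\le K^{p\ell}\Theta^2.$$

Let $U_\ell$ be the polynomial given by the recursion of Section 4 for one repeated letter. It is a Chebyshev polynomial of the second kind, with $|U_\ell|\le\ell+1$ on $[-2,2]$. As in (W2), $\mathbb E\operatorname{tr}U_\ell(Y_1)^{2p}$ sums over a larger family of diagrams than $\Theta$ does. Taking $p=\lceil\log^2d\rceil$ and using (F1), we get $\Theta\le d(\ell+1+o(1))^{2p}$. Hence
$$\mathbb E_0\|H\|\le(\ell+1+o(1))^2K^{\ell/2}.$$

Since $K\rho^2>1$, we can fix $\ell$ with $(K\rho)^\ell\ge20(\ell+2)^2K^{\ell/2}$. Extend $\tau$ from $\mathcal O$ to a $C_\ell/d$-Lipschitz function. By Markov's inequality, its $\mathbb P_0$-median is at most $(K\rho)^\ell/4$. So by (F1), the event $\mathcal A=\mathcal O\cap\{\tau\ge(K\rho)^\ell/2\}$ has $\mathbb P_0(\mathcal A)\le e^{-2cd^2}$ for some $c>0$.

Both $\mathcal A$ and $L$ are invariant under rotations of $Y$. Therefore
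$$\mathbb P(L<e^{cd^2})\le\mathbb P(\mathcal A^c)+\mathbb E_0\big[L\,\mathbf 1\{\mathcal A,\ L<e^{cd^2}\}\big]=o(1).$$

*The numerator.* By (F3),
$$\mathbb E L^{\rm far}=\int_{\omega(I,R)\le\varepsilon}\exp\Big(\sum_{j\ge1}\frac{K\kappa_0^j}j\chi(R^j)\Big)dR .$$
The term $j=1$ is at most $K(\varepsilon d^2+d)/2$. For $j\ge2$ we have $K\kappa_0^j\le\theta^j$, where $\theta=\sqrt K\kappa_0<1$. As $\chi\ge-d/2$, the remaining terms sum to at most $\sum_{j\ge1}\theta^j\chi(R^j)/j+O(d)$.

The Haar integral of $\exp(\sum_j\theta^j\chi(R^j)/j)$ is the generating function of the invariants of one symmetric matrix. By (F4) it is at most $\prod_j(1-\theta^j)^{-1}<\infty$. Thus $\mathbb EL^{\rm far}\le e^{K\varepsilon d^2/2+O(d)}$. With $\varepsilon=c/(2K)$, Markov's inequality gives $L^{\rm far}\le e^{cd^2/2}$ with probability $1-o(1)$. Take $h=c/4$. □

We next turn the posterior into a stable decoder. Let $\mathcal B=\{S'\in\mathcal E:|S'|\le2\sqrt Kd\}$.

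**Lemma 3.** *There are $c_0,\eta,C>0$ and probability measures $\nu_{Y,S'}$ on $O(d)$, for $Y\in\mathcal E$ and $S'\in\mathcal B$, such that $f_{S'}(Y)=\psi(\nu_{Y,S'})$ has the following properties.*

1. *$f_{S'}(R\cdot Y)=R\cdot f_{S'}(Y)$.*
2. *$\|f_{S'}(Y)-f_{S'}(Y')\|^2\le C|Y-Y'|/d$.*
3. *With probability $1-o(1)$, every $S'\in\mathcal B$ with $|S'-S|\le\eta d$ satisfies $\langle f_{S'}(\rho S+\sigma Z),\psi(I)\rangle\ge2c_0$.*

*Proof.* Define the continuous function
$$\phi(R)=\min\Big\{1,\,-\frac1{hd^2}\log\mu_{Y,S'}\{R':\omega(R,R')\le\varepsilon\}\Big\}\in[0,1].$$
Let $\nu=\nu_{Y,S'}$ be a measurably chosen maximizer of $J(\nu)=3\int\phi\,d\nu-\|\psi(\nu)\|^2$ over probability measures, and write $f=\psi(\nu)$. Since $J$ is a concave quadratic, every $\nu'$ satisfies
$$J(\nu)-J(\nu')\ge\|\psi(\nu)-\psi(\nu')\|^2.\tag{8}$$
So $f$ is unique, which gives property 1.

Adding (8) for two functions $\phi,\phi'$ gives $\|f-f'\|^2\le3\|\phi-\phi'\|_\infty$. Replacing $Y$ by $Y'$ changes the logarithm of any $\mu$-probability by at most $2\rho\sigma^{-2}|S'||Y-Y'|$. This gives property 2.

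The same bound holds with the roles of $Y$ and $S'$ exchanged, and $Y=\rho S+\sigma Z$ lies in $\mathcal B$ with probability $1-o(1)$. So for small $\eta$, Lemma 2 gives $\phi(I)=1$ for all the $S'$ in property 3, with probability $1-o(1)$.

On this event $J(\nu)\ge J(\delta_I)=2$. Hence $\int\phi\,d\nu\ge2/3$ and $\nu\{\phi\ge1/3\}\ge1/2$. For large $d$, every $R$ with $\phi(R)\ge1/3$ has $\langle\psi(R),\psi(\mu_{Y,S'})\rangle\ge\varepsilon/2$. As $\omega\ge0$, we obtain
$$\|f\|\ge\langle f,\psi(\mu_{Y,S'})\rangle\ge\varepsilon/4.$$
Finally, the derivative of $J$ from $\nu$ toward $\delta_I$ is nonpositive:
$$3\Big(1-\int\phi\,d\nu\Big)-2\langle f,\psi(I)-f\rangle\le0.$$
Thus $\langle f,\psi(I)\rangle\ge\|f\|^2\ge\varepsilon^2/16$. Take $c_0=\varepsilon^2/32$. □

**Lemma 4.** *For $t_0\in[0,1)$ and $\delta>0$, there are finitely many $t_r\in(t_0,1)$ and $\alpha_r\in\mathbb R$ with $|\sum_r\alpha_rt_r^j-\mathbf 1[j=0]|\le\delta$ for all integers $j\ge0$.*

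*Proof.* An $\ell^1$ sequence that annihilates $(t^j)_j$ for all $t\in(t_0,1)$ defines a power series vanishing on an interval, so it is zero. By Hahn–Banach, these geometric sequences span a dense subspace of the sequences tending to zero, in the supremum norm. □

### D.2 Proof of Theorem 3

**Candidates.** Let $\mathcal N\subset\mathcal B$ be an $\eta d$-net of size at most $e^{C_1d^2}$. Condition on $S$ and the rotations, and define
$$\Phi(S')=\mathbb E_Zf_{S'}(\rho S+\sigma Z).$$
The inner product in property 3 is always nonnegative. So with probability $1-o(1)$ over $S$, some $S'\in\mathcal N$ has $\|\Phi(S')\|\ge c_0$.

**Validation.** With a fresh standard Gaussian $\zeta$, client $i$ can form
$$Y=\sqrt{\kappa_0/\kappa}\,A^i+\sqrt{1-\kappa_0/\kappa}\;\zeta=R_i\cdot(\rho S+\sigma Z),\tag{9}$$
where $Z$ is standard Gaussian. By using two correlated copies of $\zeta$, it obtains $Y,Y'$ whose noises $Z,Z'$ have any prescribed correlation $t\in[t_0,1]$. Here
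$$t_0=\frac{\kappa_0(1-\kappa)}{\kappa(1-\kappa_0)}<1.$$
By property 1 and the Hermite expansion in $Z$,
$$\mathbb E\langle f_{S'}(Y),f_{S'}(Y')\rangle=\sum_{j\ge0}b_jt^j,\qquad b_j\ge0,\quad\sum_jb_j\le1,\quad b_0=\|\Phi(S')\|^2 .$$

Apply Lemma 4 with $\delta=c_0^2/12$. Each helper $i\in\{3,\dots,M_0\}$ draws a pair $(Y_r,Y_r')$ with noise correlation $t_r$ for every $r$. It reports, for all $S'\in\mathcal N$,
$$V_i(S')=\sum_r\alpha_r\langle f_{S'}(Y_r),f_{S'}(Y'_r)\rangle .$$
The reports are independent across helpers and bounded by $B=\sum_r|\alpha_r|$. Their common mean is within $\delta$ of $\|\Phi(S')\|^2$.

By property 2, moving the underlying standard Gaussians by a distance $\Delta$ changes $V_i(S')$ by at most $C\sqrt{\Delta/d}$. So by (F1), $V_i(S')$ deviates from its mean by more than $\delta$ with probability at most $e^{-c_1d^2}$, uniformly in $S$ and $S'$.

The average report deviates by more than $2\delta$ only if at least a fraction $\delta/(2B)$ of the helpers deviate by more than $\delta$. The probability that this happens for some candidate is at most
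$$e^{C_1d^2}\,2^{M_0}\exp\Big(-\frac{c_1\delta(M_0-2)}{2B}d^2\Big).$$
This is $o(1)$ for a large constant $M_0$. Let $\widehat S$ maximize the average report. With probability $1-o(1)$,
$$\|\Phi(\widehat S)\|^2\ge c_0^2-6\delta=c_0^2/2.$$

**Output.** Clients $i=1,2$ form $Y^i$ by (9) and sample $\widehat R_i\sim\nu_{Y^i,\widehat S}$. Set $\widehat T_{12}=\widehat R_1\widehat R_2^\top$. Then
$$\cos^2(\widehat T_{12},T_{12})=\big\langle\psi(R_1^\top\widehat R_1),\psi(R_2^\top\widehat R_2)\big\rangle .$$
Given $S$, $\widehat S$ and the rotations, these two vectors are independent with mean $\Phi(\widehat S)$. The expected squared cosine is therefore at least $c_0^2/2-o(1)$. Every other pair is treated in the same way, with $M_0-2$ helpers outside it. □

## E Proof of Rate Result

*Proof of Theorem 4.* We may assume $K\kappa\ge1$, since the claim is otherwise trivial. Let $m=\min\{M,\lceil1/\kappa\rceil+1\}$. For each pair $(i,j)$, choose a uniformly random group of $m$ clients containing it. Let $\widehat Q\in O(d)^m$ maximize
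$$F(Q)=\Big|\sum_lQ_l^\top\cdot A^l\Big|^2,$$
where the sum runs over the group, and output $\widehat T_{ij}=\widehat Q_i\widehat Q_j^\top$. It suffices to bound the average error within one group. Condition on the rotations.

By (1), for $i\ne j$,
$$\mathbb E\langle Q_i^\top\cdot A^i,Q_j^\top\cdot A^j\rangle=\kappa K\chi(Q_i^\top R_iR_j^\top Q_j).$$
Hence, for every fixed $Q$,
$$\mathbb EF(R)-\mathbb EF(Q)\ge\frac{\kappa Kd^2}2\sum_{i\ne j}\big(1-\cos^2(Q_iQ_j^\top,T_{ij})\big).\tag{10}$$

The function $F-\mathbb EF$ is the diagonal of a four-linear form on $(\mathbb R^{d\times d})^m$. Equip this space with the norm $\max_l\|Q_l\|$. The supremum of the form over unit balls is at most twice its maximum over $1/8$-nets, which involves at most $17^{4md^2}$ quadruples.

The covariance of $(A^l)_l$ has norm $1+(m-1)\kappa\le3$. So each quadruple gives a centered Gaussian quadratic form of operator norm at most $3m$ and rank at most $Kd^2$. By (F2) and a union bound,
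$$\mathbb E\sup_Q|F(Q)-\mathbb EF(Q)|\le Cmd^2\big(\sqrt{Km}+m\big).$$

Since $F(\widehat Q)\ge F(R)$, (10) gives
$$1-\text{score}\le\frac C{\kappa\sqrt{Km}}+\frac C{K\kappa}\le\frac{C'}{\sqrt{K\kappa^2M}}+\frac{C'}{\sqrt{K\kappa}},$$
with absolute constants $C$ and $C'$. □
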